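\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\vis}{\mathsf{vis}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\crowd}{\mathsf{crowd}}
\newcommand{\noise}{\mathsf{noise}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\cclique}{\textsf{Congested Clique}\xspace}
\newcommand{\ncclique}{\textsf{Node Congested Clique}\xspace}
\newcommand{\MSF}{\textsf{MSF}\xspace}

\title{A Superlogarithmic Lower Bound for the MSF Problem\\ in the Node Congested Clique Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
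\maketitle

\begin{abstract}
In the \ncclique model of Augustine et al., any two of $n$ nodes can communicate directly, but a node sends and receives only $\bigO(\log n)$ messages per round. Graph sketching and random sampling solve the Minimum Spanning Forest (\MSF) problem in this model in a polylogarithmic number of rounds. It is natural to expect that, as on a PRAM, $\bigO(\log n)$ rounds are enough.

We show that they are not. Every randomized \MSF algorithm in the \ncclique needs $\Omega\big((\log n/\log\log n)^{3/2}\big)$ rounds. The bound is unconditional and holds for arbitrary algorithms. With $C$ messages per node and round it becomes $\Omega\big((\log n/\log C)^{3/2}\big)$, so it survives any polylogarithmic increase of the capacity.

The main ingredients are:
\begin{itemize}
\item a gadget whose outgoing edges stay hidden for $\Omega(\log n/\log C)$ rounds longer than its incoming edges,
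\item a way to compose $\Theta(\sqrt{\log n/\log C})$ levels of such gadgets with additive error, even though every edge is known to both of its endpoints.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

Network engineers like to say that bandwidth can be bought, while latency cannot. This paper shows that the saying applies to one of the oldest graph problems.

The \cclique of Lotker et al.~\cite{LPPP} models an overlay network in which every pair of nodes exchanges a message in every round. There, a Minimum Spanning Forest (\MSF) can be found in $\bigO(1)$ rounds~\cite{JN,N21}. Augustine et al.~\cite{AGG} proposed the more realistic \ncclique, also called the Node-Capacitated Clique, in which a node handles only $\bigO(\log n)$ messages per round. They solved \MSF in $\bigO(\log^4 n)$ rounds. Nowicki~\cite{N18} combined the sampling technique of Karger, Klein and Tarjan~\cite{KKT} with graph sketches~\cite{AGM}, and gave the bound $\bigO(\log^2 n\lceil\log\Delta/\log\log n\rceil)$ for maximum degree $\Delta$.

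Both algorithms are long sequences of multicasts and aggregations. A single multicast needs $\Omega(\log n/\log\log n)$ rounds, and we know of no better earlier lower bound for \MSF. It was therefore conceivable that the steps could be pipelined, as in the $\bigO(\log n)$-time EREW PRAM algorithm of Chong, Han and Lam~\cite{CHL}. We prove that no algorithm achieves this.

\begin{theorem}\label{t:main}
Let $\log n\le C\le n$. Every algorithm that solves the \MSF problem with probability at least $2/3$ in the \ncclique with capacity $C$ needs
\[\Omega\Big(\big(\log n/\log C\big)^{3/2}\Big)\]
rounds. In particular, $\Omega\big((\log n/\log\log n)^{3/2}\big)$ rounds are needed for every polylogarithmic capacity.
\end{theorem}

\subsection{Related results / models}

In the \cclique and in massively parallel computation, strong unconditional lower bounds would imply breakthroughs in circuit complexity~\cite{DKO,RVW}. Our proof relies on a feature that those models lack: a node may hold far more input than it can ever send. Robinson~\cite{Rob} proved lower bounds for spanners in the \ncclique by bounding total communication. Such an argument cannot give Theorem~\ref{t:main}, because with a large polylogarithmic capacity the total communication of the known \MSF algorithms fits into one round. Recent upper bounds in this and nearby models include~\cite{LLU,HKI}.

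The closest earlier result is the $\Omega(\log n/\log\log n)$ pass lower bound for \MSF in dynamic semi-streaming by Assadi, Kol and Zhang~\cite{AKZ}. It comes from a two-party game and does not apply when each node knows all of its edges. We borrow from it, and from augmented indexing and round elimination~\cite{MNSW}, the idea of hiding the important edges in one of many nested weight intervals.

Several other ingredients have known origins. Lower bounds for distributed sketching~\cite{NY,AKO} exploit nodes that cannot tell which of their edges matter. Lemma~\ref{l:delay} is a simple form of the argument of Cook, Dwork and Reischuk~\cite{CDR}. Lemma~\ref{l:leak} rests on a standard fact about conditioned product measures, used for example by Raz~\cite{Raz}. Apart from textbook inequalities, the paper is self-contained.

\subsection{Node Congested Clique}

The model with capacity $C$ is defined as follows:
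\begin{itemize}
\item there are $n$ nodes with identifiers (IDs) from $[n]=\{1,\dots,n\}$;
\item computation proceeds in synchronous rounds, with unlimited local computation and shared randomness;
\item in a round, a node sends at most $C$ messages of $\bigO(\log n)$ bits to nodes of its choice;
\item a node receives at most $C$ messages in a round; if more are addressed to it, it gets those with the smallest senders.
\end{itemize}
The standard model has $C=\Theta(\log n)$. The last rule covers both algorithms that never overload a node and algorithms that tolerate arbitrary losses caused by overloading.

\subsection{Spanning Forests in the Node Congested Clique model}

\begin{problem}
Each node is a vertex of a weighted graph, and knows the IDs of its neighbours and the weights of its edges. Each node has to mark some of its edges, so that the edges marked by at least one endpoint form a minimum spanning forest.
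\end{problem}

This is the output convention of~\cite{AGG,N18}. Ties may be broken arbitrarily. We describe our instances as multigraphs, and the real input keeps only the lightest of parallel edges. We use weights that are multiples of $1/2$; after rescaling they are integers in $[n]$.

\section{High level description of the results}

Suppose we ask whether a vertex is connected to a fixed set, the \emph{sink}, by edges of weight at most $w$. If all nodes know $w$, one linear sketch per node contains the answer. An \MSF answers many such questions at once, with different values of $w$. In our instance a node does not know which value concerns it, and it can find out only level by level.

\subsection{The instance}

The instance is a forest with $r$ levels, built from objects of two alternating kinds.

A \emph{crowd} is a large set of nodes with many internal edges. One random node, the \emph{leader}, may have a few edges to the parent object, called the \emph{uplink}. It may also have slightly heavier edges to the sink, called the \emph{noise}. The leader cannot recognize these edges on its own. To separate the uplink from the noise, the crowd has to cancel its internal edges below the right threshold. This involves polynomially many nodes, so it takes $\tau=\Theta(\log n/\log C)$ rounds once the threshold is known. The threshold cannot be learned in advance, because the edges of the leader are masked by the uplinks of the children for as long as those are unknown.

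The edges of the leader form a star centred inside the crowd, and our masking argument needs the masks to have the same form. A \emph{hub} is a small set of nodes that converts stars centred in its children into a star centred in its parent.

The size of the stars grows by a factor $C^{\bigO(1)}$ per level, up to $D=C^{\bigO(r)}$. Each object has $D^{\bigO(1)}$ children, so there are $C^{\bigO(r^2)}$ objects. This allows $r=\Theta(\sqrt{\log n/\log C})$, and the lower bound is $r\tau$.

\subsection{The analysis}

We measure how much less likely the messages of a subtree become if its absent uplink is added. We call this the \emph{visibility} of the uplink. A hub inherits low visibility from its children (Lemma~\ref{l:hub}). For a crowd there are three steps.
\begin{itemize}
\item While the uplinks of the children are invisible, so is the heavier, \emph{outer} part of the noise (Lemma~\ref{l:outer}).
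\item Consequently, the messages that the leader has sent so far say almost nothing about the \emph{inner} part of the noise, even to someone who knows all internal edges (Lemma~\ref{l:inner}).
\item The inner noise hides the uplink for $\tau$ more rounds (Lemma~\ref{l:late}).
\end{itemize}
Each step loses an additive $\bigO(1/\log n)$.

\section{Basic tools}

Throughout, $n$ is large, $\eps=1/\log n$ and $x^+=\max(x,0)$. \emph{Distance} means total variation distance.

We fix an algorithm and its random bits, and extend it arbitrarily to all inputs and all incoming messages. We consider at most $\log^2 n$ rounds. The \emph{record} of a node lists the messages it received and sent in each round. It can be written on $B=\bigO(C\log^3 n)$ bits, and we take $B\ge\log n$ even. The \emph{transcript} $\Pi_T$ consists of all records of the first $T$ rounds.

A node is \emph{consistent} with a record if, given its input and the incoming messages of the record, it sends the outgoing ones. A transcript occurs exactly when all nodes are consistent with it.

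\subsection{Communication}

\begin{lemma}\label{l:delay}
Consider two executions with the same first $T$ rounds. Suppose that every node outside a set $F$ has the same input in both and follows the algorithm in both. Then at most $|F|(2C+1)^\tau$ nodes have different records after round $T+\tau$.
\end{lemma}
\begin{proof}
Call a node affected if it is in $F$ or its two records differ so far. An unaffected node sends the same messages in the next round of both executions. So a node becomes affected only if an affected node addresses it in one of the executions.
\end{proof}

\begin{lemma}\label{l:leak}
Suppose that, given a random variable $\Omega$, the variables $X_1,\dots,X_N$ are independent and determine all inputs, and the input of each node outside a set $S$ depends on at most one $X_i$. Let $\Pi$ be the transcript of a deterministic protocol in which the messages sent by each node of $S$ can be written on $B$ bits. Both $S$ and the protocol may depend on $\Omega$.

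Let $Q$ be the law of $(X_i)_i$ given $\Omega$, conditioned on all nodes outside $S$ being consistent with $\Pi$. Let $A$ be the event that the nodes of $S$ are consistent with $\Pi$. Then $Q$ is a product measure $\prod_iQ_i$, the posterior given $(\Omega,\Pi)$ is $Q(\cdot\mid A)$, and
\[\E\log\frac1{Q(A)}\le B\cdot\E|S|.\]
Moreover, $\sum_i\KL\big(Q(X_i\mid A')\,\|\,Q_i\big)\le\log\frac1{Q(A')}$ for every event $A'$.
\end{lemma}
\begin{proof}
Each node outside $S$ constrains only one $X_i$, which gives the form of $Q$ and of the posterior. Given $\Omega$, the expectation of $1/Q(A)$ is at most the expected number of transcripts with which all nodes outside $S$ are consistent. For fixed inputs, such a transcript is determined by the messages sent by $S$. So there are at most $2^{B|S|}$ of them, and Jensen's inequality gives the first bound. The second holds because divergence from a product measure is superadditive.
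\end{proof}

The next lemma lets us replace a true likelihood ratio by an approximate one.

\begin{lemma}\label{l:ratio}
Let $b$ be a bit whose values have probabilities $\pi_0,\pi_1\ge\eps$, and let $Y$ be a random variable. Put $p=\Pr[b=0\mid Y]$ and $v^*=\big(1-\Pr[Y\mid b=1]/\Pr[Y\mid b=0]\big)^+$. For any function $L=L(Y)\in[0,\infty]$ put $q=\pi_0/(\pi_0+\pi_1L)$ and $v=(1-L)^+$. Then the distance between the two conditional laws of $Y$ is $\E[v^*\mid b=0]$, and
\[\E\big[\,|v-v^*|\ \big|\ b=0\big]\le 2\eps^{-2}\,\E|p-q|.\]
\end{lemma}
\begin{proof}
The first claim is the definition of distance. We have $qv=f(q)$ and $pv^*=f(p)$ for the $(1/\eps)$-Lipschitz function $f(x)=(x-(1-x)\pi_0/\pi_1)^+$. Hence $p|v-v^*|\le(1+1/\eps)|p-q|$. Take expectations and divide by $\pi_0$.
\end{proof}

\subsection{Random identifiers}

Our instances have at most $n^{1/8}$ non-isolated nodes, and IDs are assigned by an independent, uniformly random bijection. The IDs of the non-isolated nodes are thus within distance $n^{-1/2}$ of being independent and uniform. As a result, a test with a short description cannot tell two large sets of nodes apart.

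\begin{lemma}\label{l:ids}
Fix all random choices other than the IDs. Let $X$ and $Y$ be disjoint sets of non-isolated nodes with $|Y|\ge(dt/\eps)^3$. Let $\Phi$ be a family of at most $2^t$ functions $[n]^d\to[0,1]$ that depends only on the IDs in $X$. With probability at least $1-\eps$, for all $\varphi\in\Phi$, the mean of $\varphi$ on the IDs of $d$ independent uniform nodes of $Y$ is within $\eps$ of its mean on $[n]^d$.
\end{lemma}
\begin{proof}
Take independent IDs and fix those in $X$. The expectation of the first mean is within $d^2/|Y|$ of the second mean. Changing one ID changes the first mean by at most $d/|Y|$. By McDiarmid's inequality, a deviation of $\eps/2$ has probability at most $2\exp(-\eps^2|Y|/(2d^2))$. A union bound over $\Phi$ finishes the proof.
\end{proof}

We apply the lemma by specifying $X$ and a \emph{description} of at most $t$ bits that singles out the test. The description may depend on anything, including the IDs in $Y$.

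\subsection{Hiding a link among others}

A \emph{link} is a random multiset of edges with a common endpoint, its centre. A \emph{candidate} is a link together with an independent fair bit. It is \emph{present} if the bit is $1$, and \emph{absent} otherwise.

\begin{lemma}\label{l:mask}
Let $t\ge1/\eps$ and let $k\ge t^6$ be even. Let $(\ell_i,\beta_i)_{i\le k}$ be independent, identically distributed candidates, and let $V$ be the multiset of present links. Let $\ell$ be one more independent link with the same law, and let $y$ be any independent variable. Fix at most $2^t$ functions $\rho(V,y)\in[0,1]$, and put $Z_\rho(\ell)=\E_{\beta,y}\,\rho(V+\ell,y)$. With probability at least $1-2^{1-t}$, each of these functions with $\rho(V,y)\ge2^{-t}$ satisfies
\[\E_\ell\big(1-Z_\rho(\ell)/Z_\rho(\emptyset)\big)^+\le\eps.\]
\end{lemma}
\begin{proof}
By Markov's inequality and a union bound, with probability $1-2^{-t}$ every $\rho$ with $\rho(V,y)\ge2^{-t}$ has $Z_\rho(\emptyset)\ge2^{-3t}$. Fix $\rho$ and average $y$ out. Let $\mathcal E$ be the event, determined by $\ell_1,\dots,\ell_k$, that $Z_\rho(\emptyset)\ge2^{-3t}$ and the conclusion fails. It suffices to show $\Pr[\mathcal E]\le2^{-2t}$.

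Suppose not. Let $P^*$ draw the links conditioned on $\mathcal E$, and then the bits with probability proportional to $\rho(V)$. This law is symmetric in the indices, and is at most $2^{5t}$ times the original law. Let $\varphi(\ell)$ be the quantity $(1-Z(\ell)/Z(\emptyset))^+$ obtained when only the bits with index in $H=\{1,\dots,k/2-1\}$ are averaged over. By convexity of $x^+$, we have $\E^*\E_\ell\,\varphi(\ell)>\eps$.

Under $P^*$, given the links, the bits have divergence at most $3t$ from uniform. Let $p$ be the probability of $\beta_{k/2}=0$ given the links and $\beta_{>k/2}$. Superadditivity, symmetry and Pinsker's inequality give
\[\E^*\big[\mathbf 1[\beta_{k/2}=0]\,\varphi(\ell_{k/2})\big]=\E^*(2p-1)^+=\bigO(\sqrt{t/k})=o(\eps).\]
By symmetry the same holds for every index outside $H$.

Under the original law, fix all bits, the links in $H$ and the present links. This determines $\varphi$, and leaves the absent links outside $H$ independent. So, except with probability $e^{-\Omega(\eps^2k)}$, there are at least $k/8$ such links and their average value of $\varphi$ is at least $\E_\ell\,\varphi(\ell)-\eps/2$. The exception has $P^*$-probability $o(\eps)$. Hence $\E^*\E_\ell\,\varphi(\ell)\le\eps/2+o(\eps)$, a contradiction.
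\end{proof}

\begin{lemma}\label{l:bits}
For $R\subseteq\{0,1\}^k$ and $\beta\in R$, let $p_a$ be the fraction of the elements of $R$ with prefix $\beta_{<a}$ that continue with $\beta_a$. Let $d_a=|2p_a-1|$. For any family of at most $2^B$ sets and a uniform $\beta$, we have $\E\max_{R\ni\beta}\sum_ad_a^2\le8B$.
\end{lemma}
\begin{proof}
Given $\beta_{<a}$, the mean of $\sqrt{2p_a}$ is $(\sqrt{1+d_a}+\sqrt{1-d_a})/2\le e^{-d_a^2/8}$. So $\prod_a\sqrt{2p_a}\,e^{d_a^2/8}$, taken to be $0$ outside $R$, has mean at most $1$. On $R$ we have $\prod_a2p_a=2^k/|R|\ge1$. Hence $\E[\mathbf 1_R\exp(\sum_ad_a^2/8)]\le1$. Sum over the family and apply Jensen's inequality.
\end{proof}

\section{The hard instance}

We use two lists of parameters:
\[B,\ K_1,\ m,\ k_1,\ K_2\qquad\text{and}\qquad D=K_2^{2r},\ k_2,\ u,\ N_1,\ h,\ g,\ N_2,\ z,\ M.\]
In each list, every number after the first is the 20th power of the previous one. We also put
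\[K=K_1K_2,\qquad s=\lceil n^{1/10}\rceil,\qquad \tau=\Big\lfloor\frac{\log n}{100\log(2C+1)}\Big\rfloor,\qquad r=\Big\lfloor\gamma\sqrt{\frac{\log n}{\log C}}\Big\rfloor,\]
where $\gamma>0$ is a small constant. We assume $r\ge1$, since otherwise Theorem~\ref{t:main} is trivial. All random choices below are independent and uniform unless stated otherwise.

\subsection{Windows and links}

The only \emph{window} of level $0$ is the interval of weights $[K^r]$. A window $W$ of level $j<r$ is cut into $K$ equal intervals $W_{a,c}$, where $a\in[K_1]$ and $c\in[K_2]$, in lexicographic order. These are windows of level $j+1$. A window of level $r$ is a single weight.

In a link \emph{into} a set $Y$, each edge leads from the centre to an independent uniform node of $Y$, its \emph{target}. The weights are defined recursively.
\begin{itemize}
\item If $W$ has level $r$, a \emph{$W$-link} is one edge whose weight is the element of $W$.
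\item A \emph{$(W,a)$-piece} picks a \emph{digit} $c\in[K_2]$ and a candidate $W_{a,c'}$-link for each $c'>c$. It is the union of the present candidates.
\item If $W$ has level below $r$, a \emph{$W$-link} picks a digit $a\in[K_1]$ and $m$ \emph{rows}. A row has a candidate $(W,a')$-piece for each $a'>a$. The link is the union of the present candidates.
\end{itemize}
Each link has at most $(mK)^r\le D$ edges, even counting the absent candidates.

\subsection{Crowds and hubs}

The \emph{sink} is a set of $z$ nodes. A \emph{hub} is a set of $h$ nodes. A \emph{crowd} consists of a \emph{core} of $u$ nodes, $s$ \emph{banks} of $u$ nodes each, and $s$ further nodes called \emph{owners}. The sink, each hub and each crowd are spanned by paths of weight $0$. In a crowd, the path visits the core, then the banks, then the owners. Hubs and crowds are called \emph{objects}. Each object has a window, whose level is the level of the object.

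For each window $W$ of level $j<r$ there are $M(N_1N_2)^{r-1-j}$ \emph{pools}. A pool has $N_2$ crowds with window $W$, and one hub for each window $W_{a,c}$. For $1\le j<r$, a window of level $j$ then has $N_1$ times as many hubs as crowds. We divide these hubs among these crowds in a fixed way, so that each crowd has $N_1$ \emph{children}.

\paragraph{Internal edges:} Each owner of a crowd with window $W$ is the centre of
\begin{itemize}
\item $k_1$ candidate $W$-links into the core, called \emph{masks};
\item for each $a$, $k_1$ candidate $(W,a)$-pieces into the core, called \emph{fillers};
\item for each bank and each $(a,c)$, $k_2$ candidate $W_{a,c}$-links into that bank.
\end{itemize}
Present candidates belong to the graph. Absent links are not part of any input.

\paragraph{Edges leaving a crowd:} A crowd picks distinct random owners: a \emph{leader}, and a \emph{port} for each child. It draws three links centred at the leader:
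\begin{itemize}
\item the \emph{outer noise}, a $W$-link into the sink, whose digit we call $a$;
\item the \emph{inner noise}, a $(W,a)$-piece into the sink, whose digit we call $c$;
\item the \emph{uplink}, a $W_{a,c}$-link into the hub of its pool that has window $W_{a,c}$.
\end{itemize}
The crowd also picks a \emph{mode} $0,1,2,3$ with probabilities $1-2\eps$, $\eps$, $\eps-\eps^2$, $\eps^2$. In mode $i$, the first $i$ of the three links are present. In modes $2$ and $3$ the crowd is a \emph{child} of that hub. So the uplink of a child is present with probability $\eps$.

\paragraph{Edges leaving a hub:} The uplink of a hub with window $W$ is a $W$-link into the hub, present with probability $\eps$. It is centred at the port of this hub in the parent crowd. At level $r$ it is centred at a random node of the sink.

A hub of level $r$ with window $\{w\}$ also has a \emph{probe}. This is an edge of weight $w+1/2$ from the hub to a private node, which is joined to the sink by an edge of weight $0$.

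\medskip
The number of objects times $M$ is $C^{\bigO(r^2)}$. We choose $\gamma$ so that this is at most $n^{1/100}$. The construction then uses at most $n^{1/8}$ nodes, and the other nodes are isolated.

\begin{lemma}\label{l:probe}
The probe of a hub of level $r$ is in a minimum spanning forest if and only if the uplink of that hub is absent.
\end{lemma}
\begin{proof}
If the uplink is present, the probe is the unique heaviest edge of a cycle through the sink. Otherwise, let $U$ consist of the hub and all objects joined to it by chains of present uplinks. Every crowd in $U$ has $w\in W_{a,c}$, so all weights of its noise are at least $w+1$. Thus the probe is the unique lightest edge leaving $U$.
\end{proof}

\subsection{Hidden variables and visibility}

For the analysis only, each crowd picks a \emph{special row} of its outer noise, a \emph{special bank}, and $u$ \emph{partners} among the owners other than the leader and the ports. Its \emph{cell} consists of the special bank and the partners. Its \emph{cell bits} are the bits of the candidates from the leader and the partners into the special bank.

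The \emph{thin bits} of an object are the presence bits of the uplinks of its children. For a crowd they also include the cell bits, the bits of the masks of the leader and the ports, and the bits of the candidates that make up the two noises. The \emph{subtree} of an object consists of the object and its descendants.

A \emph{scheme} declares some objects of one kind and level \emph{active}, and \emph{hides} a collection $X_o$ of random choices for each active object $o$. Everything else, including the IDs and the set of active objects, is \emph{revealed} and denoted by $\Omega$. All our schemes have the following properties:
\begin{itemize}
\item an object is active with probability at least $\eps/2$;
\item the variables $X_o$ are independent given $\Omega$;
\item $X_o$ affects only inputs in the subtree of $o$ and in the sink.
\end{itemize}
A \emph{random active object} is a uniform object of that kind and level, conditioned on being active.

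Fix a transcript $\Pi$. The \emph{local posterior} of $X_o$ is its law given $\Omega$, conditioned on the subtree of $o$ being consistent with $\Pi$. For an absent link $\ell$, let $Z(\ell)$ be the probability, over a fresh $X_o$, that the subtree is consistent with $\Pi$ after $\ell$ is added to its inputs. The \emph{visibility} of $\ell$ is
\[\vis(\ell)=\big(1-Z(\ell)/Z(\emptyset)\big)^+.\]
Both notions ignore the sink, and neither depends on what is hidden for other objects.

\begin{lemma}\label{l:local}
Let $o$ be a random active object.
\begin{enumerate}
\item[(a)] Redrawing $X_o$ from the local posterior changes the law of $(o,\Omega,\Pi,X_o)$ by distance at most $\eps^{50}$.
\item[(b)] If $\vis'$ denotes visibility after a part of $X_o$ is also revealed, then $\E\,\vis(\ell)\le\E\,\vis'(\ell)+\eps$.
\item[(c)] Suppose that the presence of $\ell$ is an independent bit $b$ of $X_o$ whose values both have probability at least $\eps$. Let $Y$ consist of $o,\Omega,\Pi,\ell$ and possibly a part of $X_o$ other than $b$, and compute $\vis(\ell)$ over the remaining hidden variables. Then $\E[\,|\vis(\ell)-v^*|\mid b=0]\le\eps$, with $v^*$ as in Lemma~\ref{l:ratio}. In particular, the distance between the two conditional laws of $Y$ is $\E[\vis(\ell)\mid b=0]\pm\eps$.
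\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Lemma~\ref{l:leak} with $S$ equal to the sink. The expected divergences of the true posteriors from the local ones sum to at most $zB$, and there are at least $M$ objects. Pinsker's inequality gives the claim.

By convexity of $x^+$, $\vis(\ell)$ is at most the mean of $\vis'(\ell)$ under the local posterior. So (b) follows from (a). For (c), use Lemma~\ref{l:ratio} with $L=Z(\ell)/Z(\emptyset)$. Then $q$ is the local posterior of $b=0$ given $Y$, and $\E|p-q|=\bigO(\eps^{50})$ by (a).
\end{proof}

The next lemma says that a small set of nodes rarely notices a link that has not been ruled out elsewhere.

\begin{lemma}\label{l:busy}
Consider a scheme in which objects are active with probability at least $1/2$. Suppose that each active $o$ has a set $S_o$ of $q\ge B$ nodes, and that $X_o$ consists of $q^{20}$ independent parts $X_{o,i}$. Suppose that part $i$ contains a bit $b_i$ with $\Pr[b_i=1]=\eps$. Let $S$ be the union of the sink and the sets $S_o$, and suppose that each node outside $S$ depends on at most one part.

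Let $Q$ be as in Lemma~\ref{l:leak}, and let $A_o$ be the event that $S_o$ is consistent with $\Pi$. Let $\Lambda_i$ be the odds of $b_i=1$ under $Q$ divided by the prior odds. Let $\mu_i=Q(A_o\mid b_i=1)/Q(A_o\mid b_i=0)$, or $0$ if this is undefined. Then, for a random active $o$ and a random $i$,
\[\E\big[(1-\mu_i)^+\mid b_i=0\big]\le\Pr[\Lambda_i<\eps\mid b_i=0]+\bigO(\eps).\]
\end{lemma}
\begin{proof}
The events $A_o$ are independent under $Q$, so $\sum_o\log\frac1{Q(A_o)}\le\log\frac1{Q(A)}$. By Lemma~\ref{l:leak}, both the true posterior of $b_i$ and $Q(b_i\mid A_o)$ have expected divergence $\bigO(qB/q^{20})$ from $Q(b_i)$. So, with probability $1-\bigO(\eps)$, both are within $\eps^4$ of $Q(b_i)$.

It follows that $b_i=0$ and $Q(b_i=0)<\eps$ hold together with probability $\bigO(\eps)$. If $Q(b_i=0)\ge\eps$ and $\Lambda_i\ge\eps$, both values of $b_i$ have $Q$-probability at least $\eps^2/2$. Bayes' rule then gives $\mu_i\ge1-\bigO(\eps^2)$.
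\end{proof}

Likelihood ratios of subtrees will appear in descriptions for Lemma~\ref{l:ids}. Such a ratio involves at most $n$ thin bits, so it is $0$, $\infty$, or between $\eps^n$ and $\eps^{-n}$. We round it to a power of $1+n^{-2}$. This takes $\bigO(\log n)$ bits and changes our tests by $\bigO(1/n)$.

\section{The lower bound}

We track two quantities. In both, the transcript is $\Pi_T$ and all thin bits of the subtree are hidden.
\begin{itemize}
\item $\hub_j(T)$ is the expected visibility of the uplink of a random hub of level $j$, given that the uplink is absent.
\item $\crowd_j(T)$ is the expected visibility of the uplink of a random crowd of level $j$, given that its mode is $2$.
\end{itemize}
We repeatedly use that the edges of an absent link do not influence the execution.

\subsection{Hubs}

\begin{lemma}\label{l:hub}
$\hub_{j+1}(T)\le\crowd_j(T)+\bigO(\eps)$.
\end{lemma}
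\begin{proof}
Except with negligible probability, every hub has $(1\pm\eps)\eps N_2/K$ children, at least half of them with absent uplinks. So a random child of a random hub is within distance $\bigO(\eps)$ of a random crowd conditioned on being a child.

Let the hubs of level $j+1$ with absent uplinks be active. For each of them, pick a random set $G$ of $g$ children. For $i\in G$, the hidden part $X_{o,i}$ consists of the uplink bit $b_i$ and the thin bits of the subtree of $i$. Apply Lemma~\ref{l:busy} with $S_o$ equal to the hub. Here $(1-\Lambda_i)^+$ is the visibility of the uplink of $i$. Conditioning on $o$ being active costs a factor $1+\bigO(\eps)$. So Markov's inequality gives
\begin{equation}\label{e:hub}
\E[(1-\mu_i)^+\mid b_i=0]\le\crowd_j(T)+\bigO(\eps).
\end{equation}

Let $W$ be the window of $o$ and let $G'=G\setminus\{i\}$. Draw the bits of $G'$ from $Q$, and keep the other uplinks as they are. For $y\in[n]$, consider adding to the inputs of the hub a fresh $W$-link whose centre has ID $y$. Let $\varphi(y)$ be the expected value of $(1-\mu)^+$, where $\mu$ is the factor by which this changes the probability that the hub is consistent.

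Given $G'$ and $b_i=0$, the child $i$ is uniform among the children outside $G'$ with absent uplinks. The edges of its uplink are independent of $\varphi$. So \eqref{e:hub} bounds the expected mean of $\varphi$ over the leaders of the children with absent uplinks, up to $\bigO(\eps)$.

Apply Lemma~\ref{l:ids} with $d=1$, where $X$ consists of the hub and the centres of the present uplinks. The description of $\varphi$ lists the records of the hub, and the uplinks and ratios $\Lambda$ of the children in $G'$. It has at most $g^2$ bits. Hence the same bound holds for the mean of $\varphi$ over the owners of the parent crowd, or over the sink if $j+1=r$.

Up to $\bigO(\eps)$, this mean is the expected visibility of the uplink of $o$ when only the parts in $G'$ are hidden. Lemma~\ref{l:local}(b) finishes the proof.
\end{proof}

\subsection{The inner noise}\label{s:inner}

Fix $T$ and consider an owner in a crowd of level $j$, with window $W$, in mode $0$ or $1$. We let it announce the values of $a$ for which its record could expose an inner noise.

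Let $O$ consist of its ID, its path edges and its edges into banks. All its other edges come in pieces, which belong to fillers, masks, the uplink of a child, or the outer noise. Let $V_a$ be the multiset of its present $(W,a)$-pieces, written with IDs and with no indication of their origin. Let $V=(V_a)_a$. We regard $(O,V)$ as the input of the owner.

A piece is \emph{generic} if its targets are uniform in $[n]$. A \emph{selection} $\sigma$ from $V$ picks, independently for each $a$, nothing with probability $1/2$, and otherwise a uniform element of $V_a$ (if there is one). We complete $\sigma$ to a sequence of $K_1$ candidates by putting absent generic pieces at the empty positions.

Let $R$ be a record with which the owner is consistent, and let $I$ be a generic $(W,a)$-piece. Let $Z(I)$ be the probability that the owner stays consistent with $R$ when $I$ is added and the bits of the sequence at positions above $a$ are redrawn. Let $\psi_a(R,\sigma)$ be the mean of $(1-Z(I)/Z(\emptyset))^+$ over $I$ and the completion. After round $T$, the owner with record $R$ \emph{announces} the set
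\[\{a:\ \E_\sigma\psi_a(R,\sigma)>\eps\}.\]
This is a $K_1$-bit function of its input and record. No node receives it.

\begin{lemma}\label{l:inner}
Let $a$ be the digit of the outer noise of a crowd.
\begin{enumerate}
\item[(a)] In mode $0$, the leader announces $a$ with probability $\bigO(\eps)$.
\item[(b)] In mode $1$, hide only the bits of the special row, and use $\Pi_T$ without announcements. Then the inner noise $I$ satisfies $\E\big[\vis(I)\cdot\mathbf 1[\text{the leader does not announce }a]\big]=\bigO(\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider either the $m$ rows of the outer noise, or the single row formed by the first filler of each index at the leader. We claim that, jointly with $(a,O,V)$, the present pieces of these rows are within distance $\eps^2$ of independent selections from $V$. For the outer noise, only the positions above $a$ are used.

Indeed, except with probability $\bigO(D^4/u)$, all targets of the candidates of the leader in the core and the sink are distinct. Given $O$, their IDs are then nearly independent and uniform. So all pieces are nearly independent and generic, whatever their origin. Next, each $|V_{a'}|$ has an independent $\mathrm{Bin}(k_1-1,1/2)$ summand coming from the other fillers, while the rows contribute at most $m$. So the sizes $|V_{a'}|$ are within distance $\bigO(K_1m/\sqrt{k_1})$ of being independent of the bits of the rows. Given the sizes and the bits, the pieces of the rows are uniform distinct elements of $V$. Allowing repetitions costs $\bigO(K_1m^2/k_1)$. This proves the claim.

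(a) Use the row of fillers, whose absent pieces are also nearly generic. Each record defines the set of bit vectors of this row for which the leader is consistent. Apply Lemma~\ref{l:bits} to these sets. If the bit at position $a'$ is $0$, the quantity $(1-Z(I)/Z(\emptyset))^+$ for the absent piece $I$ at that position is at most $2d_{a'}$. So, for a completed selection, $\E_\sigma\psi_{a'}\le4\,\E[d_{a'}\mid O,V]$. By the claim and the Cauchy--Schwarz inequality,
\[\E\max_R\frac1{K_1}\sum_{a'}\E_\sigma\psi_{a'}(R,\sigma)\le4\sqrt{8B/K_1}+\bigO(\eps^2)=\bigO(\eps^2).\]
Thus the expected fraction of announced values is $\bigO(\eps)$. In mode $0$, the digit $a$ is independent of the announcement.

(b) The inner noise and the absent pieces of the special row are independent of the execution, given $a$. By Lemma~\ref{l:ids}, making them generic changes the expected visibility by $\bigO(\eps)$. Here $X$ is the crowd, and the description lists the record of the leader and the present pieces of the rows. The result is $\psi_a(R,\sigma)$, where $\sigma$ consists of the present pieces of the special row.

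The special row is a uniform one of the $m$ rows. By the claim, Hoeffding's inequality and a union bound over the $2^B$ records, with probability $1-\bigO(\eps)$ the average of $\psi_a$ over the rows is at most $\E_\sigma\psi_a(R,\sigma)+\eps$ for every $R$. This is at most $2\eps$ when $a$ is not announced.
\end{proof}

\subsection{The outer noise}

In the \emph{outer scheme}, the active objects are the crowds of level $j$ in mode $0$ or $1$. For each of them we hide the mode, the bits of the masks of the leader and the ports, the uplink bits of the children, and all thin bits of the subtrees of the children. Let $\Omega^{\rm out}$ be the revealed variables. In this subsection the transcript, and hence consistency, includes the announcements of the owners of these crowds.

Let $\noise_j(T)$ be the distance between the laws of $(o,\Omega^{\rm out},\Pi_T,\text{announcements})$ given that the random crowd $o$ is in mode $0$ and given that it is in mode $1$. Empty records lead to empty announcements, so $\noise_0(0)=0$.

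\begin{lemma}\label{l:outer}
For $1\le j<r$, $\noise_j(T)\le\hub_j(T)+\bigO(\eps)$.
\end{lemma}
\begin{proof}
First let only the crowds in mode $0$ be active. For each child $i$, the hidden part $X_{o,i}$ consists of its uplink bit $b_i$, the thin bits of its subtree, and the bits of the masks of its port. We apply Lemma~\ref{l:busy} with $S_o$ equal to the core. Here $\Lambda_i=\lambda_i\kappa_i$, where $\lambda_i$ and $\kappa_i$ are the factors by which the uplink changes the probability that the subtree and the port, respectively, are consistent. We condition on $b_i=0$.

Mode $0$ has probability $1-2\eps$, so $\E(1-\lambda_i)^+\le\hub_j(T)+\bigO(\eps)$.

To bound $\kappa_i$, apply Lemma~\ref{l:mask} to the masks of the port, with $t=2K_1$. The functions are the indicators of consistency with all pairs of a record and an announcement. This gives $\E(1-\kappa)^+=\bigO(\eps)$ for a fresh $W$-link into the core. By Lemma~\ref{l:ids}, the same holds for a fresh $W$-link into the hub $i$. Here $X$ consists of the owners and the banks. The description lists the record, announcement, masks and fillers of the port, on at most $D^2$ bits. Hence $\E(1-\kappa_i)^+=\bigO(\eps)$.

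Now $\Pr[\Lambda_i<\eps]\le\Pr[\lambda_i<2\eps]+\Pr[\kappa_i<1/2]\le\hub_j(T)+\bigO(\eps)$. So Lemma~\ref{l:busy} gives
\begin{equation}\label{e:outer}
\E(1-\kappa_i\mu_i)^+\le\hub_j(T)+\bigO(\eps).
\end{equation}
The product $\kappa_i\mu_i$ is the factor by which adding the link at port $i$ changes the probability that the core, all ports and the subtrees of the other children are consistent.

The link is independent of the execution, so we may view $(1-\kappa_i\mu_i)^+$ as a test applied to the IDs of its targets. Apply Lemma~\ref{l:ids} with $X$ equal to the crowd. The description lists the records of the core, the records and announcements of the ports, and the uplinks and ratios $\lambda$ of the other children. It has at most $N_1^2$ bits. Hence \eqref{e:outer} also holds for a fresh $W$-link from port $i$ into the sink.

In mode $0$ with $b_i=0$, exchanging the roles of the leader and port $i$ preserves the distribution and changes no input. So \eqref{e:outer} bounds the expected visibility of the outer noise when the mask bits of the leader and the parts $X_{o,i'}$ with $i'\ne i$ are hidden. Dropping the condition $b_i=0$ costs $\eps$. By Lemma~\ref{l:local}(b), we may hide $X_{o,i}$ as well. Lemma~\ref{l:local}(c), applied to the outer scheme with $b$ equal to the mode, finishes the proof.
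\end{proof}

\subsection{The delay}

\begin{lemma}\label{l:late}
If $\noise_j(T)\le1/4$, then $\crowd_j(T+\tau)\le\noise_j(T)+\bigO(\eps)$.
\end{lemma}

The rest of this subsection proves the lemma. In the \emph{inner scheme}, the active objects are the crowds of level $j$ in mode $1$ or $2$. For each of them we hide the mode, the inner noise $I$ (with its digit, candidates and bits), the bits of the special row, and the cell bits. Their uplinks are absent, and we ignore them until Step 5.

The \emph{silenced execution} lasts $T+\tau$ rounds. It follows the algorithm, except that after round $T$ the sink and the leaders of the active crowds send nothing. Let $o$ be a random crowd of level $j$, with leader $x$. We use the following notation:
\begin{itemize}
\item $\Gamma$ consists of $o$, the revealed variables of the inner scheme, and the silenced transcript;
\item $\xi$ is the vector of those cell bits that belong to candidates of $x$;
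\item $P_i$ is the probability given that $o$ is in mode $i$.
\end{itemize}
In mode $1$, let $\Good$ be the event that $x$ does not announce $a$ and that $P_1(\xi\mid\Gamma)\le2^{3k_1-|\xi|}$.

We use Lemma~\ref{l:delay} twice, with $|F|\le n^{1/100}$. At most $n^{1/50}$ nodes then have different records. A cell chosen independently of the two executions contains such a node with probability at most $3un^{1/50}/s$. This is below $\eps$ even after summing over all crowds.

\paragraph{Step 1. The cell has said little about the leader:} We show that
\begin{equation}\label{e:good}
P_1(\Good)\ge1-\noise_j(T)-\bigO(\eps).
\end{equation}
In particular, $P_1(\Good)\ge1/2$.

Let $\Gamma_0$ consist of $o$, of $\Omega^{\rm out}$ without the cell bits of $o$, and of the records of the cell of $o$ up to round $T+\tau$. We take these records from the real execution in mode $0$, and from the silenced execution in mode $1$.

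In mode $1$, let $q$ be the local posterior of $\xi$ given $\Gamma$ and the mode. Only $x$ and the cell constrain the hidden variables. So $q$ is determined by $\Gamma_0$ and by $B+k_1$ further bits, namely the record of $x$ up to round $T$ and the bits of its masks. Call a vector \emph{heavy} for $\Gamma_0$ if $q$ gives it probability above $2^{3k_1-1-|\xi|}$ for some value of these further bits. At most a $2^{-k_1}$ fraction of all vectors is heavy. By Lemma~\ref{l:local}(a), $P_1(\xi\mid\Gamma)\le2q(\xi)$ with probability $1-\bigO(\eps)$. It therefore suffices to bound the $P_1$-probability that $a$ is announced or $\xi$ is heavy.

Consider mode $0$ first. Fix the unordered set formed by $x$ and the partners, and all other choices except the cell bits of $o$. The real transcript is then determined by the records of $x$ and the cell, so its entropy is at most $(2u+1)B$. The cell bits of these $u+1$ owners are independent, and $x$ is a uniform one of them, independent of all inputs. Hence the mutual information between $\xi$ and $\Gamma_0$ is at most $2B$. As $\xi$ is uniform, it is heavy with probability at most $(2B+1)/k_1\le\eps$. By Lemma~\ref{l:inner}(a), the digit $a$ is announced with probability $\bigO(\eps)$.

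To pass to mode $1$, couple the two modes so that $(o,\Omega^{\rm out},\Pi_T,\text{announcements})$ agrees with probability at least $1-\noise_j(T)$. Given the leader and the ports, the choice of the cell of $o$ is independent of everything else. So we may couple first and then choose the same random cell on both sides.

When the coupling succeeds, inputs differ only at the sink, at hubs, cores, leaders and ports, and at cells of lower levels. Let $F$ be this set. By Lemma~\ref{l:delay}, except with probability $\eps$, the cell of $o$ has the same records in the real execution of mode $0$ and the silenced execution of mode $1$. Then $\Gamma_0$, $\xi$, $a$ and the announcement all agree. This proves \eqref{e:good}.

\paragraph{Step 2. Adding the inner noise:} Reveal the cell bits of all active crowds. Apply Lemma~\ref{l:local}(c) to $\Pi_T$ and the inner noise $I$ of $o$, with $b$ indicating mode $2$. The variable $Y$ of that lemma determines $(\Gamma,\xi,I)$, because all nodes whose inputs are still unknown are silenced after round $T$. We have
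\[P_2(Y)\ge P_1(Y)(1-v^*)\ge P_1(Y,\Good)(1-v^*).\]
By Lemmas~\ref{l:local}(c) and~\ref{l:inner}(b), the $P_1$-expectation of $v^*\mathbf 1_{\Good}$ is $\bigO(\eps)$. In mode $1$, $I$ is independent of $(\Gamma,\xi,\Good)$ given $a$.

In the \emph{ideal law}, draw $(\Gamma,\xi)$ from $P_1(\cdot\mid\Good)$ and let $I$ be a fresh $(W,a)$-piece into the sink. We have shown that, as measures on $(\Gamma,\xi,I)$,
\begin{equation}\label{e:ideal}
P_2\ \ge\ P_1(\Good)\cdot(\text{ideal law})-(\text{a measure of mass }\bigO(\eps)).
\end{equation}

\paragraph{Step 3. The last $\tau$ rounds form a two-party protocol:} The \emph{replayed execution} follows the algorithm, except that the cells of all active crowds resend their messages from the silenced execution. The real and the silenced execution do not depend on the choice of the cells. By Lemma~\ref{l:delay}, with probability $1-\eps$ all these cells have the same records in both. The replayed execution is then the real one.

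Define a \emph{run} on $(\Gamma,\xi,I)$ as follows. First, $x$ draws the bits of the special row uniformly among those that make it consistent with its first $T$ rounds, or among all vectors if there are none. Then, in each of $\tau$ rounds, $x$ sends the messages prescribed by the algorithm. The messages of all other nodes are drawn from their conditional law in the replayed execution, given $\Gamma$, the earlier rounds and the new messages of $x$. So only $x$ has access to $\xi$ and $I$.

Under $P_2$, the replayed execution is within distance $\bigO(\eps)$ of a run, jointly with $(\Gamma,\xi,I)$. To see this, apply Lemma~\ref{l:local}(a) to the silenced transcript together with each prefix of the replayed one. At round $T$, the local posterior of the special row given the other hidden variables is the law used by $x$. In later rounds, the local posterior of $X_o$ changes only through the messages of $x$. So the true posteriors of $X_o$ just before and just after the messages of the other nodes are within expected distance $\bigO(\eps^{50})$ of the same law. These messages are therefore that close to being conditionally independent of $X_o$. Summing over the $\tau$ rounds proves the claim.

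Thus \eqref{e:ideal} remains true when we append the replayed execution on the left and a run on the right.

\paragraph{Step 4. A run hides the first bit of the inner noise:} Draw $(\Gamma,\xi)$ from the ideal law. For $2\le c\le K_2$, draw a candidate $W_{a,c}$-link $(\ell_c,\beta_c)$ from $x$ into the sink. For $c<K_2$, let $I_c$ be the union of the present candidates with index above $c$. This is an inner noise with digit $c$. Perform one run on each $(\Gamma,\xi,I_c)$, with independent coins, and put
\[Y_c=(\Gamma,\ \ell_2,\dots,\ell_{K_2},\ \text{messages of runs }1,\dots,c,\ \beta_2,\dots,\beta_c).\]

The \emph{decoupled} experiment is the same, except that $\Gamma$ is drawn from $P_1$ and $\xi$ is uniform and independent of $\Gamma$. By the definition of $\Good$, the ideal experiment has divergence at most $3k_1+1$ from the decoupled one. Let $p_c$ and $q_c$ be the probabilities of $\beta_{c+1}=0$ given $Y_c$ in the two experiments. The variable $Y_{c+1}$ contains $(Y_c,\beta_{c+1})$. So the chain rule and Pinsker's inequality give, for a random $c<K_2$,
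\begin{equation}\label{e:chain}
\E|p_c-q_c|\le\sqrt{(3k_1+1)/(K_2-1)}\le\eps^3.
\end{equation}

In the decoupled experiment, the odds of $\beta_{c+1}=1$ given $Y_c$ are $Z(\ell_{c+1})/Z(\emptyset)$. Here $Z(\ell)$ is the probability that $x$ sends its recorded messages in runs $1,\dots,c$ when position $c+1$ holds $\ell$. The probability is over uniform $\xi$, uniform $\beta_{>c+1}$ and the draws of the special row. We claim that in the ideal experiment
\begin{equation}\label{e:flat}
\E\big[(1-Z(\ell_{c+1})/Z(\emptyset))^+\ \big|\ \beta_{c+1}=0\big]=\bigO(\eps).
\end{equation}

Apply Lemma~\ref{l:mask}, with $t=D^3$, to the $k_2$ candidate $W_{a,c+1}$-links from $x$ into the special bank. Let $y$ be the rest of $\xi$. Let $\rho$ be the above probability for a fixed $\xi$. The behaviour of $x$ depends only on the union of its edges, so adding $\ell$ is the same as adding it to $V$, and $Z=Z_\rho$.

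Fix the IDs, the edges of $x$ into the other banks, and its other candidate links into the special bank. Then $\rho$ is specified by at most $D^2$ bits. They list the edges of $x$ into the core, its outer noise, the links $\ell_{c'}$ for $c'\ne c+1$, the bits $\beta_{\le c}$, and the records of $x$. If $\beta_{c+1}=0$, the value of $\rho$ at the true $\xi$ is at least $2^{-K_1K_2-K_2}\ge2^{-t}$. So the lemma gives the bound $\eps$ for a fresh link into the special bank.

Lemma~\ref{l:ids} transfers this bound to a fresh link into the sink. Here $X$ is the crowd without the special bank. The description also lists the candidates of $x$ into that bank, and has at most $k_2^2$ bits. The failure events of both lemmas are determined by $(\Gamma,\xi)$, and conditioning on $\Good$ at most doubles their probabilities. Given $a$ and $\beta_{c+1}=0$, the link $\ell_{c+1}$ is independent of $\rho$. This proves \eqref{e:flat}.

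By \eqref{e:chain}, \eqref{e:flat} and Lemma~\ref{l:ratio}, the laws of $(c,Y_c)$ for the two values of $\beta_{c+1}$ are at distance $\bigO(\eps)$ in the ideal experiment. We keep only run $c$, and use \eqref{e:good}, \eqref{e:ideal} and Step 3. In mode $2$ with $c<K_2$, the laws of
\[(\Gamma,\ c,\ \ell_{>c},\ \text{replayed transcript})\]
for the two values of $\beta_{c+1}$ are then at distance at most $\noise_j(T)+\bigO(\eps)$.

\paragraph{Step 5. From the first bit to the uplink:} Apply Lemma~\ref{l:local}(c) to the inner scheme, conditioned on mode $2$ and $c<K_2$, an event of probability at least $1/3$. It shows that the absent link $\ell_{c+1}$ has expected visibility at most $\noise_j(T)+\bigO(\eps)$. The hidden variables are now the cell bits, the bits of the special row, and $\beta_{>c+1}$. With probability $1-\bigO(\eps)$, the silenced records of the cell and the replayed record of $x$ are their real records. So the bound holds for visibility with respect to $\Pi_{T+\tau}$.

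An inner noise with digit $c$ and $\beta_{c+1}=0$ is distributed as an inner noise with digit $c+1$. In mode $2$ the digit influences no other input. Also, the digit $1$ has probability $1/K_2\le\eps$. Hence, for a crowd in mode $2$ with digits $(a,c)$, the same bound holds for a fresh $W_{a,c}$-link from $x$ into the sink.

Apply Lemma~\ref{l:ids} once more, with $X$ equal to the crowd. The description lists the two noises and the records of $x$ and the cell, on at most $u^2$ bits. So we may replace the sink by the parent hub, and the link becomes the uplink. All hidden variables are thin bits, so Lemma~\ref{l:local}(b) proves Lemma~\ref{l:late}.\qed

\subsection{Summary of the lower bound}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Suppose that an algorithm stops after fewer than $r\tau$ rounds. Add one round in which each endpoint of a probe sends a bit saying whether it marked the probe. It recognizes the probe by its weight.

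Fix the random bits. We have $\noise_0(0)=0$ and $r\eps=o(1)$. By induction, Lemmas~\ref{l:late}, \ref{l:hub} and~\ref{l:outer} give
\[\hub_j(j\tau)=\bigO(j\eps)\qquad\text{for }1\le j\le r.\]

Let all hubs of level $r$ be active, and hide their uplink bits and the thin bits of their subtrees. This is a scheme, because these uplinks are centred in the sink. By Lemma~\ref{l:local}(c), the laws of $(o,\Omega,\Pi_{r\tau})$ for an absent and for a present uplink of $o$ are at distance $\bigO(r\eps)=o(1)$. This holds for every value of the random bits.

However, $(o,\Omega,\Pi_{r\tau})$ shows whether the probe of $o$ was marked. By Lemma~\ref{l:probe}, the probe is marked with probability at least $2/3$ if the uplink is absent, and at most $1/3$ if it is present. So the distance is at least $1/3$ on average over the random bits, a contradiction. The algorithm therefore needs $r\tau=\Omega\big((\log n/\log C)^{3/2}\big)$ rounds.
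\end{proof}

\section{Conclusions}

In the \ncclique, an exact \MSF costs at least as much time as $\Omega(\sqrt{\log n/\log\log n})$ consecutive network-wide multicasts. No improvement of sampling or sketching can reach $\bigO(\log n)$ rounds, and neither can any polylogarithmic capacity.

We have not proved a matching upper bound, so a gap to the algorithm of~\cite{N18} remains. Our proof needs many distinct weights, and it says nothing about unweighted spanning forests or approximate \MSF. It also uses the limit on each single node. It would be interesting to know whether a similar construction gives round lower bounds for \cclique algorithms that send only $\tilde{\bigO}(n)$ messages in total.

\begin{thebibliography}{99}\small
\bibitem{AGM} K.~J. Ahn, S.~Guha, A.~McGregor. Analyzing graph structure via linear measurements. SODA 2012.
\bibitem{AKO} S.~Assadi, G.~Kol, R.~Oshman. Lower bounds for distributed sketching of maximal matchings and maximal independent sets. PODC 2020.
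\bibitem{AKZ} S.~Assadi, G.~Kol, Z.~Zhang. Optimal multi-pass lower bounds for MST in dynamic streams. STOC 2024. arXiv:2312.04674.
\bibitem{AGG} J.~Augustine, M.~Ghaffari, R.~Gmyr, K.~Hinnenthal, F.~Kuhn, J.~Li, C.~Scheideler. Distributed computation in node-capacitated networks. SPAA 2019. arXiv:1805.07294.
\bibitem{CHL} K.~W. Chong, Y.~Han, T.~W. Lam. Concurrent threads and optimal parallel minimum spanning trees algorithm. J. ACM 48(2), 2001.
\bibitem{CDR} S.~Cook, C.~Dwork, R.~Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. SIAM J. Comput. 15(1), 1986.
\bibitem{DKO} A.~Drucker, F.~Kuhn, R.~Oshman. On the power of the congested clique model. PODC 2014.
\bibitem{HKI} S.~Hiraoka, N.~Kitamura, T.~Izumi. Improved (minimum) spanning tree construction in the HYBRID model. arXiv:2611.27145, 2026.
\bibitem{JN} T.~Jurdzi\'nski, K.~Nowicki. MST in $O(1)$ rounds of congested clique. SODA 2018.
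\bibitem{KKT} D.~R. Karger, P.~N. Klein, R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. J. ACM 42(2), 1995.
\bibitem{LLU} R.~Latypov, C.~Lenzen, J.~Uitto. Sublinear maximal matching under node-congestion. arXiv:2612.29706, 2026.
\bibitem{LPPP} Z.~Lotker, B.~Patt-Shamir, E.~Pavlov, D.~Peleg. Minimum-weight spanning tree construction in $O(\log\log n)$ communication rounds. SIAM J. Comput. 35(1), 2005.
\bibitem{MNSW} P.~B. Miltersen, N.~Nisan, S.~Safra, A.~Wigderson. On data structures and asymmetric communication complexity. J. Comput. Syst. Sci. 57(1), 1998.
\bibitem{NY} J.~Nelson, H.~Yu. Optimal lower bounds for distributed and streaming spanning forest computation. SODA 2019.
\bibitem{N18} K.~Nowicki. Random sampling applied to the MSF problem in the node congested clique model. arXiv:1807.08738, 2018.
\bibitem{N21} K.~Nowicki. A deterministic algorithm for the MST problem in constant rounds of congested clique. STOC 2021.
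\bibitem{Raz} R.~Raz. A parallel repetition theorem. SIAM J. Comput. 27(3), 1998.
\bibitem{Rob} P.~Robinson. The local information cost of distributed graph spanners. arXiv:2003.09895, 2020.
\bibitem{RVW} T.~Roughgarden, S.~Vassilvitskii, J.~R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). J. ACM 65(6), 2018.
\end{thebibliography}

\end{document}
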